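# Bagged linear interpolators on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging is known to remove the double descent peak of the minimum norm interpolator, but this knowledge rests on limit formulas for random matrix models. We prove it as an inequality that holds for every positive definite Gram matrix and every sample size. If each bag keeps each observation with probability $\theta$, the out-of-sample variance of the ensemble is at most $(1+\eta)\sigma^2\theta/(1-\theta)$. The index $\eta\ge1$ measures only how unequal the distances from the observations to the span of a bag are. The factor $1+\eta$ improves to $1$ as $\eta\to1$, which gives the cap found by Wu and Sun for isotropic features, and its linear growth is unavoidable. No randomness, incoherence or eigenvalue bound is required.

We also show, on every such design, that tuned bagging is Bayes optimal up to the factor $9\eta^2$, and that the ensemble is a generalized ridge estimator whose penalty is bounded above and below by the same distances. Applications cover dependent and heavy-tailed features. Finally, the isotropic variance formula is a lower bound for all feature distributions in general position with finite second and inverse moments. For Gaussian-smoothed distributions it is also an upper bound, up to the ratio of the largest feature variance to the smoothing variance, until logarithmically close to the interpolation threshold.

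**Keywords:** Bagging, distribution-free bounds, double descent, implicit regularization, interpolators, partial correlation.

## 1 Introduction

Random forests and deep ensembles average predictors that fit their training data exactly, and the average is often much more reliable than its members (Wyner et al., 2017). The effect is best understood in linear regression. Wu and Sun (2023) studied minimum norm interpolators fitted to bootstrap samples that contain a fraction $\theta$ of $n$ observations in dimension $d$. For isotropic features with independent entries, noise variance $\sigma^2$ and $d/n\to\gamma>\theta$, they obtained the limiting variances

$$
\text{one member: }\ \frac{\sigma^2\theta}{\gamma-\theta},
\qquad\qquad
\text{ensemble: }\ \frac{\sigma^2\theta^2}{\gamma-\theta^2}\ \le\ \frac{\sigma^2\theta}{1-\theta}.
\tag{1}
$$

The first explodes at the interpolation threshold $\gamma=\theta$, and the second does not. They also showed that the ensemble agrees asymptotically with a ridge estimator.

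The cap in (1) is read off from the solution of self-consistent equations. The classical general argument (Hoeffding, 1948) only bounds the variance of the ensemble by $\theta$ times that of a member, and this bound explodes too. It is therefore unclear whether the cap is a property of bagging or of the random matrix model. This leads to the following question.

> *Which instabilities of an interpolator does bagging remove when the features follow no model, and why?*

We answer it with one geometric quantity. Let $c_i$ be the squared distance from the $i$-th feature vector to the span of the other vectors in a random bag. Let $\eta$ be the root mean square of $c_i$ times that of $1/c_i$, taken over observations and bags. The main results are these.

1. **A universal variance bound.** The variance of the ensemble is at most
$$
\frac{\sigma^2\theta}{1-\theta}\left(1+\min\Big\{\eta,\ \frac{\eta-1}{4\theta(1-\theta)}\Big\}\right)
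$$
(Theorem 4.1). Bagging thus removes the instability caused by the collective near-dependence of many observations. What can survive is the instability caused by unequal distances.

2. **A mechanism.** A partial correlation appears with opposite signs in two Gram matrices, according to whether the two observations are inside or outside the bag. This bounds the averaged partial correlations from both sides (Lemma 3.1).

3. **Near optimality.** With $\theta$ tuned, the risk is within a factor $9\eta^2$ of the Bayes risk (Theorem 4.3).

4. **Implicit regularization.** The ensemble is exactly a generalized ridge estimator. Its penalty lies between explicit diagonal matrices, which gives a guarantee for arbitrary responses (Theorem 4.4). Ordinary ridge regression is the limiting case $\eta\to1$ (Theorem 4.5).

5. **Features outside random matrix models.** The peak disappears for dependent, non-identically distributed, heavy-tailed features (Theorem 5.1). For i.i.d. features, the ensemble formula in (1) is a distribution-free lower bound, and we prove a matching upper bound (Theorem 5.2).

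### Related work

**Ensembles in the proportional regime.** Limiting risks and ridge equivalences were derived by LeJeune et al. (2020), Patil et al. (2023), Du et al. (2023), Patil and Du (2023), and Wu and Sun (2023). In these works the features are linear images of vectors with independent entries. Koriyama et al. (2024) treat convex estimators with Gaussian features, and Ma and Sun (2026) study stability under feature bagging. Du and Patil (2024) allow general features, assuming that the Gram matrix is asymptotically free from the resampling weights. Our main results are finite-sample inequalities that need neither independence nor freeness. They are bounds, not exact risk formulas.

**Fixed designs and random projections.** Malzahn and Opper (2003) approximate bootstrap averages for a fixed kernel matrix by the replica method. Niu et al. (2025) compute the bias of subsampled inverses when the sample exceeds the effective dimension by a logarithmic factor, so that the members do not interpolate. Determinantal sampling gives an exact ridge identity (Mutný et al., 2020), but it replaces the bootstrap by a design-dependent law. Dereziński et al. (2020) deduce ridge-like formulas for sub-Gaussian sketches from the concentration of a distance to a random span. Theorem 4.5 is in the same spirit.

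**Distribution-free results.** Soloff et al. (2024) prove that bagging stabilizes any algorithm with bounded outputs. Their bound scales with the size of the members' predictions, which is what explodes here. Holzmüller (2021) proves a distribution-free lower bound on the variance of a single interpolator. The lower bound in Theorem 5.2 extends it to ensembles.

### Paper overview

Section 2 defines the estimator, its variance and the index $\eta$. Section 3 presents the mechanism. Section 4 treats arbitrary designs, Section 5 gives extensions to random features near the threshold, and Section 6 discusses what remains open. The proofs are in the appendix.

**Notation.** For matrices, $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, and $\preceq$ is the semidefinite order. We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The letter $C$ denotes absolute constants. In Sections 2–4, $\mathbb E$ averages over bags unless a subscript says otherwise.

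## 2 Bagged linear interpolators

### 2.1 The estimator

Let $x_1,\dots,x_n$, $n\ge2$, be fixed vectors. Let $X$ have rows $x_i^\top$ and put $K=XX^\top$. The vectors may be kernel features, since only their span matters.

**Assumption 1.** The matrix $K$ is positive definite.

This is the only assumption on the design in Sections 2–4, and no bound depends on the smallest eigenvalue. Ridge regression with penalty $\lambda>0$ is interpolation with the features $(x_i,\sqrt\lambda\,e_i)$, whose Gram matrix is $K+\lambda I$. Hence the variance bounds cover bagged ridge regression on any design, with an arbitrarily small penalty. Section 5 treats exact interpolators when $K$ is singular.

A *bag* is $S=\{i:\delta_i=1\}$, where the $\delta_i$ are independent Bernoulli$(\theta)$ variables and $0<\theta<1$. This is the Bernoulli bootstrap of Wu and Sun (2023). An interpolator depends on its multipliers only through their support, so all i.i.d. multipliers that are positive with probability $\theta$ are included.

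Let $M_S$ be $K_{SS}^{-1}$ padded with zeros to size $n\times n$. For independent bags $S_1,\dots,S_B$, define

$$
\hat\beta_S=X^\top M_Sy,\qquad
\hat\beta^B=\frac1B\sum_{k=1}^B\hat\beta_{S_k},\qquad
\hat\beta^\infty=\mathbb E\hat\beta_S .
$$

The fitted values of the full ensemble are $Ay$, where $A=K\,\mathbb EM_S$.

### 2.2 Risk and variance

Let $y=X\beta+\varepsilon$, where the noise has mean zero and covariance $\sigma^2I$. A fixed design has no test distribution, so each observation serves in turn as the test point. Let $\hat\beta^B_{-i}$ be computed from the bags $S_k\setminus\{i\}$, and put

$$
V^B=\frac1n\sum_{i=1}^n\operatorname{Var}_\varepsilon\big(x_i^\top\hat\beta^B_{-i}\big),\qquad 1\le B\le\infty .
$$

If the $x_i$ are i.i.d., then by symmetry the mean of $V^B$ is exactly the expected out-of-sample variance of the ensemble trained on $n-1$ observations.

### 2.3 Distances and partial correlations

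Let $\Pi_T$ be the projection onto the span of $\{x_j:j\in T\}$. Define

$$
c_i=c_i(S)=\|(I-\Pi_{S\setminus\{i\}})x_i\|^2 .
$$

This variable is independent of $\delta_i$. Put $m_\pm=(n^{-1}\sum_i\mathbb Ec_i^{\pm2})^{1/2}$. The *dispersion index* and the *typical squared distance* are

$$
\eta=m_+m_-\ge1,\qquad c_0=(m_+/m_-)^{1/2}.
$$

Both depend on $\theta$, and neither involves the responses. If all $c_i$ lie in an interval $[a,La]$, then $\eta\le L$. For standard Gaussian features with $d/n\to\gamma>1$, the variable $c_i$ given $S$ is chi-square with $d-|S\setminus\{i\}|$ degrees of freedom. Hence $\eta\to1$ and $c_0/n\to\gamma-\theta$ in probability.

For $i\ne j$, write $T=S\setminus\{i,j\}$. The *partial correlation* $\rho_{ij}$ is the cosine of the angle between $(I-\Pi_T)x_i$ and $(I-\Pi_T)x_j$. Let $N$ have zero diagonal and entries

$$
N_{ij}=\mathbb E\Big[\rho_{ij}\sqrt{c_i(T)/c_j(T)}\Big].
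\tag{2}
$$

**Lemma 2.1.** We have $A=\theta I+\theta(1-\theta)N$ and

$$
V^\infty=\frac{\sigma^2\theta^2}{n}\|N\|_F^2,\qquad
\mathbb EV^B\le V^\infty+\frac{\mathbb EV^1}{B},
$$
$$
\mathbb EV^1=\frac{\sigma^2\theta}{n}\sum_{i\ne j}\mathbb E\Big[\rho_{ij}^2\,\frac{c_i(T)}{c_j(T)}\Big]\le2\sigma^2\theta n\eta .
$$

The last formula shows the two sources of instability of a member. Many partial correlations can add up, which is what happens near the threshold. The ratios of distances can also be large.

## 3 A warm-up: Equal distances and symmetric designs

Averaging always controls the first source.

**Lemma 3.1 (Reciprocity).** Let $\bar\rho$ have zero diagonal and entries $\mathbb E\rho_{ij}$. Then

$$
-\frac{I}{1-\theta}\preceq\bar\rho\preceq\frac I\theta,
\qquad
\|\bar\rho\|_F^2\le\frac{n}{\theta(1-\theta)} .
$$

The reason is short. Outside the bag, the $\rho_{ij}$ form a correlation matrix. Inside the bag, the $-\rho_{ij}$ form one. The value of $\rho_{ij}$ does not depend on which case occurs.

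If the ratios in (2) were equal to one, we would have $N=\bar\rho$, and Lemma 2.1 would give exactly the cap in (1). Symmetry has the same effect as equal distances.

**Proposition 3.2.** Suppose that each pair $i\ne j$ is swapped by some permutation that preserves $K$. Then $V^\infty\le\sigma^2\theta/(1-\theta)$.

This covers every strictly positive definite stationary kernel on a periodic grid or a hypercube, however ill conditioned.

## 4 Arbitrary designs

### 4.1 Bagging stabilizes the variance

In general the distances fluctuate, they are correlated with the $\rho_{ij}$, and they change when a pair enters the bag. Reciprocity then fails for the weighted matrices that we need. The proof of the next theorem bounds this failure by the covariances of $c_i$ and $1/c_i$ with the indicators $\delta_j$. Bessel's inequality sums these with no loss in $n$.

**Theorem 4.1 (Universal variance bound).** Under Assumption 1,

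$$
V^\infty\le\frac{\sigma^2\theta}{1-\theta}\,\Psi(\eta),
\qquad
\Psi(\eta)=1+\min\Big\{\eta,\ \frac{\eta-1}{4\theta(1-\theta)}\Big\}.
$$

By Lemma 2.1, $B=n$ bags always achieve this bound in expectation up to an absolute constant.

**Corollary 4.2.** Let the $x_i$ be i.i.d. from any distribution for which Assumption 1 holds almost surely. Put $\bar\eta=(\mathbb E_{X,S}c_1^2\cdot\mathbb E_{X,S}c_1^{-2})^{1/2}$. The expected out-of-sample variance of the full ensemble trained on $n-1$ observations is at most $\sigma^2\Psi(\bar\eta)\theta/(1-\theta)$.

At $\eta=1$ the bound is the cap in (1), which the isotropic formula attains as $\gamma\downarrow\theta$.

For fixed $\theta$, the dependence on $\eta$ is also of the right order. Let $x_1,x_2$ have squared norms $s,1/s$ and cosine $1/\sqrt2$, where $s^2\ge n$. Let the other vectors be orthonormal and orthogonal to both. Then $N_{12}=s/\sqrt2$ and $\eta\le4s^2/n$, so

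$$
V^\infty\ge\sigma^2\theta^2\eta/8 .
$$

The index built from $p$-th moments is of order $s^2n^{-2/p}$ as $s\to\infty$. Thus no $p<2$ can replace the second moments in a linear bound that is uniform in $n$.

We next compare bagging with the best possible procedure. Let $\beta\sim\mathcal N(0,\tau^2I)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ be independent. Put

$$
R(\theta)=\frac1n\sum_i\mathbb E_{\beta,\varepsilon}\big(x_i^\top\hat\beta^\infty_{-i}-x_i^\top\beta\big)^2 .
$$

Let $R^\ast$ be the same risk for the posterior mean, which is optimally tuned ridge regression. Define

$$
\lambda_\theta=\frac{1-\theta}{\theta}\,c_0 .
$$

**Theorem 4.3 (Near optimality).** Under Assumption 1, for all $\sigma,\tau>0$ there is a $\theta$ with $\lambda_\theta=\sigma^2/\tau^2$. At this $\theta$,

$$
R^\ast\le R(\theta)\le\big(\sqrt\eta+\Psi(\eta)\big)^2R^\ast\le9\eta^2R^\ast .
$$

### 4.2 Bagging as implicit regularization

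Let $c_i^{\downarrow}=\min_jc_i(S\cup\{j\})$ and $c_i^{\uparrow}=\max_jc_i(S\setminus\{j\})$. These are the extreme values of $c_i$ after one observation enters or leaves the bag.

**Theorem 4.4 (The implicit penalty).** Under Assumption 1, there is a positive definite matrix $\Lambda$, depending only on $K$ and $\theta$, such that for every $y$,

$$
\hat\beta^\infty=\arg\min_b\ (y-Xb)^\top\Lambda^{-1}(y-Xb)+\|b\|^2 .
$$

With $\ell_n=2+\log n$, it satisfies

$$
\frac1{\ell_n}\operatorname{diag}\Big(\frac1{\mathbb E[1/c_i^{\downarrow}]}\Big)
\preceq\frac{\theta}{1-\theta}\Lambda
\preceq\ell_n\operatorname{diag}\big(\mathbb Ec_i^{\uparrow}\big),
\tag{3}
$$

and

$$
(1-\theta)\mathbb Ec_i\le\Lambda_{ii}\le\frac{1-\theta}{\theta}\mathbb Ec_i,
\qquad
\theta\,\mathbb Ec_i^{-1}\le(\Lambda^{-1})_{ii}\le\frac{\theta}{1-\theta}\mathbb Ec_i^{-1}.
\tag{4}
$$

If $\lambda_-I\preceq\Lambda\preceq\lambda_+I$ with $\lambda_->0$, then for every $y\in\mathbb R^n$,

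$$
\sum_i\big(y_i-x_i^\top\hat\beta^\infty_{-i}\big)^2
\le\frac{\lambda_+/\lambda_-}{(1-\theta)^2}\,
\min_b\big\{\|y-Xb\|^2+\lambda_-\|b\|^2\big\}.
\tag{5}
$$

Together, (3) and (5) cover misspecified and adversarial responses. The lower bounds in (4) give a converse: the condition number of $\Lambda$ is at least $\theta(1-\theta)\max_{i,j}\mathbb Ec_i\,\mathbb Ec_j^{-1}$.

**Theorem 4.5 (Nearly equal distances).** Under Assumption 1,

$$
\frac1n\big\|A-K(K+\lambda_\theta I)^{-1}\big\|_F^2\le5\theta\sqrt{\eta(\eta-1)} .
$$

In the Gaussian example of Section 2.3, $\lambda_\theta/n\to(1-\theta)(\gamma/\theta-1)$. This is the penalty found by Wu and Sun (2023). It equals the odds of leaving an observation out, multiplied by the squared distance from an observation to a bag.

## 5 Extensions

### 5.1 Dependent and heavy-tailed features

The index $\eta$ can be bounded without knowing the spectrum of $K$. We use a Gaussian perturbation, as in smoothed analysis (Sankar et al., 2006), to keep the distances away from zero.

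**Assumption 2.** We have $x_i=z_i+g_i\in\mathbb R^d$, where the $g_i$ are i.i.d. $\mathcal N(0,I)$ and independent of $(z_j)_{j\le n}$. For all $i$ and all unit vectors $u$, $\mathbb E\langle u,x_i\rangle^4\le L^2$. For each $i$ there is a set $\mathcal J_i\ni i$ of at most $D$ indices such that $z_i$ is independent of $(z_j)_{j\notin\mathcal J_i}$.

The $z_i$ may have different laws, dependent coordinates and only four moments. They may come in clusters of identical copies or form a time series. The matrix $K$ may be singular.

**Theorem 5.1.** Suppose that Assumption 2 holds and

$$
r:=d-\theta n\ge\max\{D,\,4\sqrt{n\log n}\}.
$$

Then the ensemble of $B=n$ minimum norm least squares estimators satisfies, for every $t>0$,

$$
\mathbb P\Big(V^B>tCL\,\frac{\sigma^2\theta}{1-\theta}\Big)\le\frac1t+\frac Cn .
$$

For comparison, take $z_i=0$ and fixed $\theta$. A typical member then has variance of order $\sigma^2n/r$, which can be of order $\sigma^2\sqrt{n/\log n}$.

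### 5.2 Up to the interpolation threshold

The size of a Bernoulli bag fluctuates by $\sqrt n$. To get closer to the threshold, we average over all bags of a fixed size $k$, where $2\le k\le n$ and $k<d$. Both the Bernoulli and the classical bootstrap produce such bags, conditionally on the number of distinct observations.

Let $x,x_1,\dots,x_n$ be i.i.d. in $\mathbb R^d$ with finite $\Sigma=\mathbb Exx^\top$. Assume that every proper subspace has probability zero. Let $c$ be the squared distance from $x$ to the span of $x_1,\dots,x_k$, and assume $\mathbb Ec^{-1}<\infty$. Write $\mathcal V$ for the expected out-of-sample variance of the ensemble, and put

$$
\mathcal V_{\rm iso}=\frac{\sigma^2k^2/n}{d-(k-1)^2/(n-1)} .
$$

When $k/n\to\theta<1$ and $d/n\to\gamma>0$, this tends to the ensemble formula in (1).

**Theorem 5.2.** For every such distribution and every $t>0$,

$$
1\le\frac{\mathcal V}{\mathcal V_{\rm iso}}
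\le\|\Sigma\|\Big\{(1+\epsilon_{n,k})\,t\,(d-k+1)+d\,\mathbb E(c^{-1}-t)_+\Big\}.
$$

Here $\epsilon_{n,k}$ depends only on $n$ and $k$, and tends to zero as $\min(k,n-k)\to\infty$.

**Corollary 5.3.** Let $x=z+\varsigma g$, where $z$ has any distribution with finite second moments, $\varsigma>0$, and $g\sim\mathcal N(0,I)$ is independent of $z$. If $\min(k,n-k)\to\infty$ and $(d-k)/\log d\to\infty$, then

$$
\mathcal V_{\rm iso}\le\mathcal V\le(1+o(1))\,\frac{\|\Sigma\|}{\varsigma^2}\,\mathcal V_{\rm iso}.
$$

Taking $n=k$ in the lower bound shows that each member has variance at least $\sigma^2k/(d-k+1)$, which is the bound of Holzmüller (2021). For fixed $\theta$ and bounded $\|\Sigma\|/\varsigma^2$, bagging can therefore reduce a variance of order nearly $n/\log n$ to a constant.

## 6 Conclusions and discussions

**Summary.** The cap $\sigma^2\theta/(1-\theta)$ comes from resampling itself. Averaged partial correlations are bounded on every design, and the variance can exceed the cap only through unequal distances to the bag. The same distances control the implicit penalty.

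**Necessity.** The dependence on $\eta$ is sharp in the worst case, but bounded $\eta$ is not necessary for each individual design. For example, Proposition 3.2 does not need it. We also do not know whether the logarithm in (3) can be removed.

**Nonlinear interpolators.** For minimum $\ell_1$ norm interpolators and neural networks, the local Gram matrix depends on the fit and hence on the bag. Our proofs do not cover them. An approximate form of Lemma 3.1 would be the natural first step.

# Appendix

## S.1 Basics

We use two standard facts about positive semidefinite (PSD) matrices. First, $\langle P,P'\rangle\ge0$ when both are PSD. Second,

$$
\begin{pmatrix}P_{11}&P_{12}\\P_{12}^\top&P_{22}\end{pmatrix}\succeq0
\quad\Longrightarrow\quad
\|P_{12}\|_F^2\le\|P_{11}\|_F\|P_{22}\|_F .
\tag{S.1}
$$

Indeed, if $P_{ab}=Z_a^\top Z_b$, then $\|P_{12}\|_F^2=\langle Z_1Z_1^\top,Z_2Z_2^\top\rangle$.

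Define

$$
b_i=b_i(S)=(I-\Pi_{S\setminus\{i\}})x_i/c_i .
$$

This vector is independent of $\delta_i$. It satisfies $\langle x_i,b_i\rangle=1$ and $\|b_i\|^2=1/c_i$.

**Lemma S.1.** Let $i\ne j$, $T=S\setminus\{i,j\}$ and $\rho=\rho_{ij}$. Then $|\rho|<1$, and the following hold.

(a) $c_i(T\cup\{j\})=(1-\rho^2)c_i(T)$.

(b) $\langle x_i,b_j\rangle$ equals $\rho\sqrt{c_i(T)/c_j(T)}$ if $i\notin S$, and $0$ if $i\in S$.

(c) $\sqrt{c_ic_j}\,\langle b_i,b_j\rangle$ equals $\rho$ if $i,j\notin S$, equals $-\rho$ if $i,j\in S$, and equals $0$ otherwise.

(d) $\hat\beta_S=\sum_{j\in S}y_jb_j$, and $(M_S)_{jl}=\langle b_j,b_l\rangle$ for $j,l\in S$.

*Proof.* Let $u_i,u_j$ be the residuals of $x_i,x_j$ off the span of $T$. They are linearly independent. The residual $c_ib_i$ equals $u_i$ if $j\notin S$, and equals $u_i-\rho\|u_i\|u_j/\|u_j\|$ if $j\in S$. The same holds with $i,j$ exchanged.

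Taking inner products gives (a)–(c). In particular, for $i,j\in S$ the two residuals have inner product $-\rho(1-\rho^2)\|u_i\|\|u_j\|$.

The sum in (d) lies in the span of the bag and interpolates, so it equals $\hat\beta_S$. Its squared norm is $y^\top M_Sy$. ∎

Let $R^+$ be the Gram matrix of the vectors $(1-\delta_i)\sqrt{c_i}\,b_i$, and let $R^-$ be that of $\delta_i\sqrt{c_i}\,b_i$. For functions $\phi,\psi$ on $(0,\infty)$, define

$$
(P^+_{\phi\psi})_{ij}=\frac{\mathbb E[\phi(c_i)R^+_{ij}\psi(c_j)]}{1-\theta},
\qquad
(P^-_{\phi\psi})_{ij}=\frac{\mathbb E[\phi(c_i)R^-_{ij}\psi(c_j)]}{\theta}.
$$

For either sign, the block matrix with blocks $P_{\phi\phi},P_{\phi\psi},P_{\psi\phi},P_{\psi\psi}$ is a positive multiple of an average of Gram matrices. It is therefore PSD.

Take $f(c)=c^{1/2}$ and $g(c)=c^{-1/2}$, and write $s_{ij}=\sqrt{c_i(T)c_j(T)}$. Define four matrices with zero diagonal by

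$$
F^+_{ij}=\mathbb E[\rho_{ij}s_{ij}],\qquad
F^-_{ij}=\mathbb E[\rho_{ij}(1-\rho_{ij}^2)s_{ij}],
$$
$$
G^+_{ij}=\mathbb E\frac{\rho_{ij}}{s_{ij}},\qquad
G^-_{ij}=\mathbb E\frac{\rho_{ij}}{(1-\rho_{ij}^2)s_{ij}} .
$$

The set $T$ is independent of $(\delta_i,\delta_j)$, so Lemma S.1 gives

$$
\begin{aligned}
P^+_{ff}&=\operatorname{diag}(\mathbb Ec_i)+(1-\theta)F^+,&
P^-_{ff}&=\operatorname{diag}(\mathbb Ec_i)-\theta F^-,\\
P^+_{gg}&=\operatorname{diag}(\mathbb Ec_i^{-1})+(1-\theta)G^+,&
P^-_{gg}&=\operatorname{diag}(\mathbb Ec_i^{-1})-\theta G^-,\\
P^+_{fg}&=I+(1-\theta)N,&
P^-_{fg}&=I-\theta N .
\end{aligned}
\tag{S.2}
$$

The same matrix $N$ occurs twice because the factors $1-\rho_{ij}^2$ cancel in the ratio $c_i/c_j$.

**Lemma S.2.** We have

$$
\theta(1-\theta)\|F^+-F^-\|_F^2\le\sum_i\operatorname{Var}(c_i),
\qquad
\theta(1-\theta)\|G^+-G^-\|_F^2\le\sum_i\operatorname{Var}(c_i^{-1}).
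$$

*Proof.* Put $a_{ij}=\mathbb E[\rho_{ij}^2c_i(T)]$. By Lemma S.1(a), $\operatorname{Cov}(c_i,\delta_j)=-\theta(1-\theta)a_{ij}$. The standardized indicators are orthonormal, so Bessel's inequality gives

$$
\theta(1-\theta)\sum_{j\ne i}a_{ij}^2\le\operatorname{Var}(c_i).
$$

By Cauchy–Schwarz,

$$
(F^+_{ij}-F^-_{ij})^2\le\big(\mathbb E[\rho_{ij}^2s_{ij}]\big)^2\le a_{ij}a_{ji}\le\tfrac12(a_{ij}^2+a_{ji}^2).
$$

Summing proves the first bound. For the second, repeat the argument with

$$
a_{ij}=\mathbb E\frac{\rho_{ij}^2}{(1-\rho_{ij}^2)c_i(T)}=\frac{\operatorname{Cov}(c_i^{-1},\delta_j)}{\theta(1-\theta)} .\qquad∎
$$

## S.2 Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** By Lemma S.1, the weight of $y_j$ in $x_i^\top\hat\beta_{S\setminus\{i\}}$ is

$$
\delta_j\,\rho_{ij}\sqrt{c_i(T)/c_j(T)} .
$$

Its mean is $\theta N_{ij}$. This gives the formulas for $V^\infty$ and $\mathbb EV^1$. Independence of the bags gives $\mathbb EV^B=V^\infty+(\mathbb EV^1-V^\infty)/B$.

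A bag containing $i$ fits $y_i$ exactly. Hence

$$
(Ay)_i=\theta y_i+(1-\theta)x_i^\top\hat\beta^\infty_{-i},
\tag{S.3}
$$

which gives the formula for $A$.

Finally, $c_i/c_j=c_i(T)/c_j(T)$ on the event $\delta_i=\delta_j$. This event is independent of $T$ and has probability at least $1/2$. Therefore

$$
\sum_{i\ne j}\mathbb E\frac{c_i(T)}{c_j(T)}
\le2\sum_{i,j}(\mathbb Ec_i^2)^{1/2}(\mathbb Ec_j^{-2})^{1/2}\le2n^2\eta .\qquad∎
$$

**Proof of Lemma 3.1.** For $\phi\equiv1$, we have $P^+_{\phi\phi}=I+(1-\theta)\bar\rho$ and $P^-_{\phi\phi}=I-\theta\bar\rho$. Both are PSD, and their inner product is $n-\theta(1-\theta)\|\bar\rho\|_F^2$. ∎

**Proof of Proposition 3.2.** Permutations that preserve $K$ preserve $A$, so $A$ is symmetric. Since $0\preceq M_S\preceq K^{-1}$, the eigenvalues of $A$ lie in $[0,1]$. Hence

$$
\theta^2n+\theta^2(1-\theta)^2\|N\|_F^2=\operatorname{tr}A^2\le\operatorname{tr}A=\theta n .
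$$

Now apply Lemma 2.1. ∎

## S.3 Proofs for Section 4

### S.3.1 Proof of Theorem 4.1 and Corollary 4.2

Rescaling $K$ changes neither $N$ nor $\eta$, so assume $c_0=1$. Then $\sum_i\mathbb Ec_i^2=\sum_i\mathbb Ec_i^{-2}=n\eta$. Put $\vartheta=\theta(1-\theta)$ and

$$
\eta_0=\frac1{2n}\sum_i\big[(\mathbb Ec_i)^2+(\mathbb Ec_i^{-1})^2\big]\in[1,\eta].
$$

By Lemma S.2,

$$
\Delta:=\|F^+-F^-\|_F^2+\|G^+-G^-\|_F^2\le2n(\eta-\eta_0)/\vartheta .
\tag{S.4}
$$

The two PSD block matrices formed from $f$ and $g$ have nonnegative inner product. Writing $J=\langle F^+,F^-\rangle+\langle G^+,G^-\rangle$ and using (S.2), this says

$$
\vartheta\big(J+2\|N\|_F^2\big)\le2n(\eta_0+1).
\tag{S.5}
$$

We bound $J$ from below in two ways.

*First bound.* Any two matrices satisfy $\langle U,U'\rangle\ge-\|U-U'\|_F^2/4$, so $J\ge-\Delta/4$. By (S.4) and (S.5),

$$
\vartheta\|N\|_F^2/n\le1+\eta_0+(\eta-\eta_0)/4\le1+\eta .
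$$

*Second bound.* By (S.1), $2\|P^\pm_{fg}\|_F^2\le\|P^\pm_{ff}\|_F^2+\|P^\pm_{gg}\|_F^2$. Using (S.2), this reads

$$
\|F^+\|_F^2+\|G^+\|_F^2\ge2\|N\|_F^2-\frac{2n(\eta_0-1)}{(1-\theta)^2},
$$
$$
\|F^-\|_F^2+\|G^-\|_F^2\ge2\|N\|_F^2-\frac{2n(\eta_0-1)}{\theta^2}.
$$

The two left sides add up to $2J+\Delta$. Hence

$$
J\ge2\|N\|_F^2-n(\eta_0-1)\frac{1-2\vartheta}{\vartheta^2}-\frac{n(\eta-\eta_0)}{\vartheta}.
$$

Substituting in (S.5) gives

$$
\frac{4\vartheta\|N\|_F^2}{n}\le4+\frac{\eta_0-1}{\vartheta}+(\eta-\eta_0)\le4+\frac{\eta-1}{\vartheta}.
$$

The two bounds together give

$$
\theta(1-\theta)\|N\|_F^2\le n\Psi(\eta),
\tag{S.6}
$$

and Lemma 2.1 proves the theorem.

For the corollary, Cauchy–Schwarz gives $\mathbb E_X\eta\le\bar\eta$. The function $\Psi$ is increasing and concave, so Jensen's inequality finishes the proof. ∎

### S.3.2 Proof of Theorem 4.3

The function $\theta\mapsto c_0$ is continuous and stays between $\lambda_{\min}(K)$ and $\max_iK_{ii}$. So $\lambda_\theta$ takes every positive value. Fix $\theta$ with $\lambda_\theta=\sigma^2/\tau^2$, and write $\Psi=\Psi(\eta)$.

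The mean squared bias at $x_i$ is $\tau^2\|\mathbb E(I-\Pi_{S\setminus\{i\}})x_i\|^2\le\tau^2\mathbb Ec_i$. Since $m_+=c_0\sqrt\eta$, Theorem 4.1 gives

$$
R(\theta)\le\tau^2c_0(\sqrt\eta+\Psi).
$$

Let $X_{-i}$ be $X$ without row $i$. The Bayes risk at $x_i$ is $\tau^2p_i$, where

$$
p_i=x_i^\top\big(I+X_{-i}^\top X_{-i}/\lambda_\theta\big)^{-1}x_i .
$$

Put $\bar b_i=\mathbb Eb_i$. Then $\langle x_i,\bar b_i\rangle=1$ and $\|\bar b_i\|^2\le\mathbb Ec_i^{-1}$. By Lemma S.1(b), $\langle x_j,\bar b_i\rangle=(1-\theta)N_{ji}$ for $j\ne i$. Cauchy–Schwarz gives

$$
\frac1{p_i}\le\|\bar b_i\|^2+\frac{\|X_{-i}\bar b_i\|^2}{\lambda_\theta}
\le\mathbb Ec_i^{-1}+\frac{(1-\theta)^2}{\lambda_\theta}\sum_jN_{ji}^2 .
$$

By (S.6) and $m_-=\sqrt\eta/c_0$, the average of $1/p_i$ is at most $(\sqrt\eta+\Psi)/c_0$. Jensen's inequality yields $R^\ast\ge\tau^2c_0/(\sqrt\eta+\Psi)$. Finally, $\sqrt\eta+\Psi\le3\eta$. ∎

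### S.3.3 Proof of Theorem 4.4

We first need an analogue of the electrostatic inequality of Onsager (1939).

**Lemma S.3.** Let $(\rho_{ij})$ be a correlation matrix of size at most $n$, with $|\rho_{ij}|<1$ for $i\ne j$. Let $\omega_i\ge1$ satisfy $\omega_i\ge(1-\rho_{ij}^2)^{-1}$ for all $j\ne i$. Then for every real vector $q$,

$$
\sum_{i\ne j}q_iq_j\frac{\rho_{ij}^3}{1-\rho_{ij}^2}\ge-(1+\log n)\sum_i\omega_iq_i^2 .
$$

*Proof.* Expand $\rho^3/(1-\rho^2)=\sum_{l\ge1}\rho^{2l+1}$ and put $l_i=\lfloor\omega_i\log n\rfloor$. By the Schur product theorem, for each $l$,

$$
\sum_{i,j:\ l_i,l_j\ge l}q_iq_j\rho_{ij}^{2l+1}\ge0 .
$$

So the off-diagonal terms with $l\le\min(l_i,l_j)$ sum to at least $-\sum_il_iq_i^2$.

For $i\ne j$ we have $(\min(l_i,l_j)+1)(1-\rho_{ij}^2)\ge\log n$. Since $\rho^2\le e^{-(1-\rho^2)}$, the rest of the series is at most $\min(\omega_i,\omega_j)/n$ in absolute value. Its total contribution is at least $-\sum_i\omega_iq_i^2$. ∎

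*Representation.* Put $\bar M=\mathbb EM_S$. The empty bag and the full bag both have positive probability, so $0\prec\bar M\prec K^{-1}$. Thus $\Lambda=\bar M^{-1}-K$ is positive definite. Moreover, $\hat\beta^\infty=X^\top(K+\Lambda)^{-1}y$, which is the stated minimizer. The minimum value is $y^\top\bar My$.

*Upper bound on $\Lambda^{-1}$.* Fix $e\in\mathbb R^n$ and define

$$
W=\sum_j\frac{\delta_j-\theta}{1-\theta}\,e_jb_j .
$$

Then $\mathbb EW=0$. By Lemma S.1(b), $\langle x_i,W\rangle=e_i$ for every $i\in S$.

Let $\alpha=\Lambda^{-1}e$ and $y=(K+\Lambda)\alpha$. The vector $X^\top\alpha+W$ interpolates $y$ on $S$, so its squared norm is at least $y^\top M_Sy$. Taking expectations gives $\alpha^\top(K+\Lambda)\alpha\le\alpha^\top K\alpha+\mathbb E\|W\|^2$. That is,

$$
e^\top\Lambda^{-1}e\le\mathbb E\|W\|^2
=\frac{\theta}{1-\theta}\sum_ie_i^2\,\mathbb Ec_i^{-1}+\theta^2e^\top(G^+-G^-)e ,
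\tag{S.7}
$$

where the equality follows from Lemma S.1(c).

Taking $e$ to be a coordinate vector gives the upper bound on $(\Lambda^{-1})_{ii}$ in (4). The lower bound follows from $\Lambda^{-1}\succeq\bar M$ and $\bar M_{ii}=\theta\mathbb Ec_i^{-1}$.

For general $e$, put $q_i=e_i/\sqrt{c_i}$. Apply Lemma S.3 to the observations outside the bag, with $\omega_i=c_i/c_i^{\downarrow}$. This choice is admissible by Lemma S.1(a). Since $c_i^\downarrow$ is independent of $\delta_i$,

$$
e^\top(G^+-G^-)e
=-\frac{1}{(1-\theta)^2}\,\mathbb E\sum_{\substack{i,j\notin S\\i\ne j}}q_iq_j\frac{\rho_{ij}^3}{1-\rho_{ij}^2}
\le\frac{1+\log n}{1-\theta}\sum_ie_i^2\,\mathbb E\frac1{c_i^{\downarrow}} .
$$

Together with (S.7) and $c_i^\downarrow\le c_i$, this proves the left inequality in (3).

*Duality.* Apply the preceding bounds to the Gram matrix $K^{-1}$ and the bag $S^c$, whose sampling probability is $1-\theta$. By the Schur complement formula, the padded inverse of $(K^{-1})_{S^cS^c}$ is $K-KM_SK$. Its mean is

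$$
K-K(K+\Lambda)^{-1}K=(K^{-1}+\Lambda^{-1})^{-1}.
$$

So the penalty matrix of the dual problem is $\Lambda^{-1}$. The diagonal of the same Schur complement formula, applied to $S\setminus\{i\}$, shows that the dual squared distances are $1/c_i$. Adding an index to $S^c$ removes it from $S$. The remaining inequalities in (3) and (4) follow.

*Arbitrary responses.* We have $y-Ay=\Lambda\bar My$, and $\bar M\Lambda\bar M\preceq\bar M$. Thus

$$
\|y-Ay\|^2\le\lambda_+\,y^\top\bar My\le\lambda_+\min_b\big\{\|y-Xb\|^2/\lambda_-+\|b\|^2\big\}.
$$

Equation (S.3) turns this into (5). ∎

### S.3.4 Proof of Theorem 4.5

Rescale so that $c_0=1$. Write $\lambda=(1-\theta)/\theta$ and $H=K(K+\lambda I)^{-1}$. We have

$$
(I-A)K=\mathbb E[X(I-\Pi_S)X^\top]=(1-\theta)P^+_{ff},
\qquad A=\theta P^+_{fg}.
$$

With $h=f-g$, it follows that

$$
(H-A)(K+\lambda I)=(I-A)K-\lambda A=(1-\theta)P^+_{fh}.
$$

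Since $\|(K+\lambda I)^{-1}\|\le1/\lambda$, inequality (S.1) gives

$$
\|H-A\|_F^2\le\theta^2\|P^+_{ff}\|_F\|P^+_{hh}\|_F .
\tag{S.8}
$$

For $\phi\in\{f,h\}$, let $D_\phi=\operatorname{diag}(\mathbb E\phi(c_i)^2)$. By (S.2),

$$
\theta P^+_{\phi\phi}+(1-\theta)P^-_{\phi\phi}=D_\phi+\theta(1-\theta)E_\phi,
$$

where $E_f=F^+-F^-$ and $E_h=E_f+G^+-G^-$. Taking the inner product with $P^+_{\phi\phi}$ gives

$$
\theta\|P^+_{\phi\phi}\|_F^2\le\|D_\phi\|_F^2+\theta(1-\theta)\|P^+_{\phi\phi}\|_F\|E_\phi\|_F .
$$

Solving this quadratic inequality,

$$
\sqrt\theta\,\|P^+_{\phi\phi}\|_F\le\|D_\phi\|_F+\sqrt{\theta(1-\theta)}\,\|E_\phi\|_F .
$$

For $\phi=f$, Lemma S.2 bounds the right side by $\sqrt{2n\eta}$.

For $\phi=h$, we have $h(c)^4=(c+c^{-1}-2)^2\le c^2+c^{-2}-2$, so $\|D_h\|_F^2\le2n(\eta-1)$. By (S.4), $\theta(1-\theta)\|E_h\|_F^2\le4n(\eta-1)$. The right side is therefore at most $(2+\sqrt2)\sqrt{n(\eta-1)}$.

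Substitute both bounds in (S.8) and use $\sqrt2(2+\sqrt2)<5$. ∎

## S.4 Proofs for Section 5

In this section, expectations and $L^2$ norms also average over the features.

### S.4.1 Proof of Theorem 5.1

We may assume $n\ge12$, so that $r\ge20$. Note also that $L\ge1$.

Let $T\not\ni j$ satisfy $|T|\le d-r/2$, and condition on everything except $g_j$. Then $\|(I-\Pi_T)x_j\|^2$ is noncentral chi-square with $\nu\ge r/2$ degrees of freedom. It stochastically dominates $\chi^2_\nu$, whose inverse second moment is $1/((\nu-2)(\nu-4))$. Hence

$$
\mathbb E\|(I-\Pi_T)x_j\|^{-4}\le C/r^2 .
\tag{S.9}
$$

By Lemma S.1(d), the diagonal entries of $K_{TT}^{-1}$ are inverse squared distances. So for such $T$,

$$
\|\operatorname{tr}K_{TT}^{-1}\|_{L^2}\le Cn/r .
\tag{S.10}
$$

Hoeffding's inequality gives $\mathbb P(|S|>d-r/2)\le e^{-r^2/(2n)}\le n^{-8}$.

*Step 1: the index of a slightly regularized design.* Put $\lambda=rn^{-4}$, and let $c_i$ and $\eta$ refer to $K+\lambda I$. Each $c_i$ is at least $\lambda$, and at least the squared distance in the original design. By (S.9),

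$$
\mathbb Ec_i^{-2}\le C/r^2+\lambda^{-2}n^{-8}\le C/r^2 .
$$

For the upper bound, let $T$ consist of the first $\min\{|S\setminus\mathcal J_i|,\lfloor\theta n\rfloor\}$ elements of $S\setminus\mathcal J_i$. Then

$$
c_i\le c_i(T)=\lambda+x_i^\top Qx_i,\qquad Q=\lambda(X_T^\top X_T+\lambda I)^{-1}.
$$

The matrix $Q$ is independent of $x_i$. Diagonalizing it and using Minkowski's inequality gives $\|x_i^\top Qx_i\|_{L^2}\le L\|\operatorname{tr}Q\|_{L^2}$. Moreover,

$$
\operatorname{tr}Q\le d-|T|+\lambda\operatorname{tr}K_{TT}^{-1},
\qquad
d-|T|\le r+1+D+\big||S|-\theta n\big| .
$$

With (S.10), this gives $\|c_i\|_{L^2}\le CLr$. Therefore $\mathbb E\eta\le CL$.

Let $V_\lambda^B$ be the variance of the ensemble of ridge members. Theorem 4.1 and Lemma 2.1, with $B=n$, give

$$
\mathbb EV_\lambda^B\le CL\frac{\sigma^2\theta}{1-\theta},\qquad \mathbb EV_\lambda^1\le CLn\sigma^2\theta .
\tag{S.11}
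$$

*Step 2: removing the penalty.* Let $\mathcal G$ be the event that $K_{SS}\succeq n\lambda I$ for all $n$ bags. By (S.10) and Markov's inequality,

$$
\mathbb P(\mathcal G^c)\le n\big(n^{-8}+Cn^2\lambda/r\big)\le C/n .
$$

For $T=S\setminus\{i\}$, the prediction weights at $x_i$ are $w_\lambda=(K_{TT}+\lambda I)^{-1}K_{Ti}$. On $\mathcal G$ we have $w_0-w_\lambda=\lambda K_{TT}^{-1}w_\lambda$, so $\|w_0-w_\lambda\|\le\|w_\lambda\|/n$. Consequently,

$$
\mathbb E[V^B1_{\mathcal G}]\le2\,\mathbb EV_\lambda^B+2n^{-2}\,\mathbb EV_\lambda^1 .
$$

Now use (S.11) and Markov's inequality. ∎

### S.4.2 Proof of Theorem 5.2

*Step 1: conditioning on the overlap.* Write $b(x;T)=(I-\Pi_T)x/\|(I-\Pi_T)x\|^2$. For $|T|=k-1$ this vector is square integrable, because $\mathbb Ec^{-1}<\infty$. By Lemma S.1(d), applied within each bag, and by symmetry,

$$
\mathcal V=\frac{\sigma^2k^2}{n}\,\mathbb E\big[b(x_1;T)^\top\Sigma\,b(x_1;T')\big],
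$$

where $T,T'$ are independent uniform $(k-1)$-subsets of $\{2,\dots,n\}$.

Let $u=|T\cap T'|$ and $m=k-1-u$. Condition on the two index sets and on the $u$ shared vectors, and write $\mathbb E'$ for this conditional expectation. The other $m$ vectors in each bag are independent. Let $\bar b(x)$ be the mean of $b(x;T)$ over them. Then

$$
\mathcal V=\frac{\sigma^2k^2}{n}\,\mathbb E\,\mathbb E'\big[\bar b(x)^\top\Sigma\,\bar b(x)\big].
\tag{S.12}
$$

From now on, project all vectors onto the orthogonal complement of the shared vectors. This space has dimension $d-u$ and contains $\bar b(x)$. Let $\Sigma'$ be the compression of $\Sigma$ to it, which is positive definite.

*Step 2: the lower bound.* Since $\langle x,\bar b(x)\rangle=1$, Cauchy–Schwarz gives

$$
1\le\mathbb E'[x^\top\Sigma'^{-1}x]\ \mathbb E'[\bar b^\top\Sigma'\bar b]=(d-u)\,\mathbb E'[\bar b^\top\Sigma\bar b].
$$

We have $\mathbb Eu=(k-1)^2/(n-1)$. Jensen's inequality and (S.12) give $\mathcal V\ge\mathcal V_{\rm iso}$.

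*Step 3: a weighted upper bound.* Take independent projected samples $\xi_1,\dots,\xi_{m+2}$. They are almost surely linearly independent, since $m+2\le d-u$. Let $\Pi_l$ project onto the span of the first $l$ of them, and put

$$
v(x)=\mathbb E'\big[\|(I-\Pi_{m+1})x\|^{-2}\,\big|\,x\big].
$$

Since $u+m+1=k$, this is a conditional expectation of a copy of $1/c$. Also $\|\bar b(x)\|^2\le v(x)$.

Fix a bounded function $e$. Let $\beta_l$ be the minimum norm interpolator of $(\xi_j,e(\xi_j))_{j\le l}$. Let $\zeta,\zeta'$ be the residuals of $\xi_{m+1},\xi_{m+2}$ off the first $m$ samples, and let $\rho$ be their cosine. Lemma S.1 and exchangeability give

$$
\mathbb E'\|\beta_{m+2}\|^2=(m+2)\mathbb E'[e^2v]
-(m+2)(m+1)\,\mathbb E'\Big[\frac{e(\xi_{m+1})e(\xi_{m+2})}{\|\zeta\|\,\|\zeta'\|}\sum_{l\ge0}\rho^{2l+1}\Big].
$$

The expression in brackets is dominated by a constant times $1/((1-\rho^2)\|\zeta\|\|\zeta'\|)$, whose mean is at most $\mathbb E'v<\infty$. We may therefore integrate term by term.

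Given $\xi_1,\dots,\xi_m$, the $l$-th term is the inner product of two i.i.d. tensors, so its conditional mean is nonnegative. For $l=0$ this mean is $\|w\|^2$, where

$$
w=\mathbb E'\big[e(\xi_{m+1})\,\zeta/\|\zeta\|^2\ \big|\ \xi_1,\dots,\xi_m\big].
$$

Since $\|\beta_{m+1}\|\le\|\beta_{m+2}\|$, we obtain

$$
\mathbb E'\|\beta_{m+1}\|^2+(m+1)^2\,\mathbb E'\|w\|^2\le(m+2)\,\mathbb E'[e^2v].
\tag{S.13}
$$

Put $\bar w=\mathbb E'[e(x)\bar b(x)]$. Then $\mathbb E'w=\bar w$ and $\mathbb E'\beta_{m+1}=(m+1)\bar w$. For a unit vector $a$, let

$$
p_a=\mathbb E'\|\Pi_{m+1}a\|^2,\qquad q_a=\mathbb E'\|(I-\Pi_m)a\|^2 .
$$

The vector $\beta_{m+1}$ lies in the range of $\Pi_{m+1}$, and $w$ lies in the kernel of $\Pi_m$. By Cauchy–Schwarz,

$$
(m+1)^2\langle a,\bar w\rangle^2\le p_a\,\mathbb E'\|\beta_{m+1}\|^2,
\qquad
\langle a,\bar w\rangle^2\le q_a\,\mathbb E'\|w\|^2 .
$$

With (S.13), this yields

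$$
\langle a,\bar w\rangle^2\le\frac{m+2}{(m+1)^2}\cdot\frac{p_aq_a}{p_a+q_a}\,\mathbb E'[e^2v].
$$

Choose $e=\langle a,\bar b\rangle/v$ where this ratio is at most $M$ in absolute value, and $e=0$ elsewhere. Then $\langle a,\bar w\rangle=\mathbb E'[e^2v]$. Letting $M\to\infty$ gives

$$
\mathbb E'\frac{\langle a,\bar b\rangle^2}{v}\le\frac{m+2}{(m+1)^2}\cdot\frac{p_aq_a}{p_a+q_a}.
$$

Sum over an orthonormal basis. We have $\sum_ap_a=m+1$ and $\sum_aq_a=d-k+1$. The function $pq/(p+q)$ is concave and homogeneous, hence superadditive. So

$$
\mathbb E'\frac{\|\bar b\|^2}{v}\le\frac{m+2}{m+1}\cdot\frac{d-k+1}{d-k+2+m}.
\tag{S.14}
$$

*Step 4: removing the weight.* Because $\|\bar b\|^2\le v$, we have $\|\bar b\|^2\le t\|\bar b\|^2/v+(v-t)_+$. By (S.12), (S.14) and Jensen's inequality,

$$
\mathcal V\le\frac{\sigma^2k^2}{n}\|\Sigma\|\Big\{t(d-k+1)\,\mathbb E\frac{m+2}{(m+1)(d-k+2+m)}+\mathbb E(c^{-1}-t)_+\Big\}.
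$$

The variable $m$ is hypergeometric with mean $\mu=(k-1)(n-k)/(n-1)$, and $\mu\to\infty$ as $\min(k,n-k)\to\infty$. The Chernoff bound for sampling without replacement (Hoeffding, 1963) gives

$$
\mathbb P(m<\mu-\mu^{2/3})\le\exp(-\mu^{1/3}/2).
$$

The fraction under the expectation is always at most $2(1+\mu)/(d-k+1+\mu)$. Splitting on the event above, its mean is at most $(1+\epsilon_{n,k})/(d-k+1+\mu)$, where $\epsilon_{n,k}\to0$ uniformly in $d$. Since $d-k+1+\mu=d-\mathbb Eu\le d$, dividing by $\mathcal V_{\rm iso}$ completes the proof. ∎

### S.4.3 Proof of Corollary 5.3

Put $\nu=d-k$. As in (S.9), the variable $c$ stochastically dominates $\varsigma^2\chi^2_\nu$. Fix $a\in(0,1)$ and take $1/t=a\varsigma^2(\nu+1)$. By Cauchy–Schwarz,

$$
\mathbb E(c^{-1}-t)_+\le\frac{C}{\varsigma^2\nu}\,\mathbb P\big(\chi^2_\nu<a(\nu+1)\big)^{1/2}.
$$

The probability decays exponentially in $\nu$. Since $\nu/\log d\to\infty$, the right side is $o(1/(\varsigma^2d))$. Theorem 5.2 gives

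$$
\mathcal V/\mathcal V_{\rm iso}\le(1/a+o(1))\|\Sigma\|/\varsigma^2 .
$$

Let $a\uparrow1$. ∎
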